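# A Harmonic Back-Off Law for Backlog-Aware D2D Communication in Static Poisson Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backlog-aware random access protects a delay-oriented link by letting Age-of-Information (AoI)-oriented nodes transmit with a probability $q_k$ that depends on the backlog $k$ of that link. In this work, we ask how fast $q_k$ must decay when the nodes do not move. We consider a static Poisson network with Rayleigh fading, unbounded power-law path loss with exponent $\alpha>2$, and access probabilities capped below one. First, we show that the spatially averaged AoI is finite only if $q_1+\dots+q_n\le(\alpha\ln n+2\ln\ln n)/(\alpha-2)+O(1)$, and that this is sharp up to the last term. A nonincreasing rule with $q_k=a/k$ for large $k$ has finite average AoI exactly when $a\le\alpha/(\alpha-2)$, at every node density, and its AoI tail has exponent $2/\alpha+1/a$. The average delay, in contrast, is finite even when $q_k$ decays as $1/\ln k$. Then, we show that the average AoI of the usual threshold rule, with fixed positive access probabilities, grows doubly exponentially in the threshold. Finally, we prove that under any delay constraint above the minimum delay an AoI-optimal rule exists, and that every such rule has $\sum_kq_k=\infty$. Hence no threshold rule is optimal.

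## I. Introduction

Device-to-Device (D2D) links in the Industrial Internet of Things (IIoT) often carry two kinds of traffic over one channel. Alarms need a small delay, while status updates need a small Age of Information (AoI). Farag, Stefanović and Gidlund [1] accommodate both with a backlog-aware protocol. A Poisson field of AoI-oriented nodes observes the backlog $Q$ of one delay-oriented node. Each of them transmits with probability $p_1$ if $Q=0$, with probability $p_2$ if $1\le Q\le M$, and not at all if $Q>M$.

The analysis in [1] inserts spatially averaged decoding probabilities into the queue and treats successive updates as independent trials. It yields a geometric AoI distribution whose mean stays bounded as $M$ grows. Industrial sensors, however, are usually installed once. A group of sensors near the delay-oriented receiver then slows the queue permanently, and an actuator near the delay-oriented transmitter is jammed for as long as that queue is busy.

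In this work, we keep the nodes fixed and allow the access probability to be any function $q_k$ of the current backlog, subject to a cap below one. We ask how fast it must decay, and whether it should ever be cut off. Within the channel model of [1], our contributions are the following.

- We prove a logarithmic limit on $q_1+\dots+q_n$ that every rule with finite average AoI obeys, and show that it is attained up to an additive constant. For harmonic rules $q_k=a/k$, the critical value is $a=\alpha/(\alpha-2)$. It does not depend on the density, the powers, the capture ratio or the (stable) arrival rate.

- We determine the tail exponent of the AoI for every nonincreasing rule that decays at least polynomially. We also locate the much weaker condition for finite average delay.

- We show that the average AoI of the threshold rule is doubly exponential in $M$, and find its logarithm up to a constant factor.

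- We show that every summable rule that transmits at some positive backlog can be strictly improved in both AoI and delay. Under any delay constraint above the minimum delay, the partial sums of an optimal rule therefore diverge, but at most logarithmically.

## II. Related Work

The threshold protocol was analyzed for throughput and delay by Chen et al. [2], who consider highly mobile secondary nodes, and for AoI in [1]. The work in [3] studies the AoI of the primary link in a related network, again with mobile secondary nodes. Tradeoffs between AoI and queueing without a spatial model appear in [4], [5]. These works do not address a queue that faces the same random set of interferers forever.

For static Poisson networks, Baccelli and Błaszczyszyn [6] discovered that the spatial mean of the local delay can be infinite. We follow their approach of conditioning on the locations and averaging last. For ALOHA with a fixed access probability below one, all negative moments of the conditional success probability are finite [7]. The spatial distribution of the peak AoI is studied in [8] and age-threshold access in [9]. In these models, no common queue controls the access probabilities.

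Jelenković and Tan [10] showed that slotted ALOHA has power-law delays when the number of users is geometrically distributed. Our power laws also come from rare crowded configurations. A Poisson crowd is too light-tailed to cause them on its own, and they arise here because its effect is multiplied over many backlog levels. The leading term of the tail estimate in Lemma 1 is a standard large-deviation property of Poisson interference; see [11]. To our knowledge, neither the back-off condition nor the two results on threshold rules have appeared before.

## III. System Model

### A. Network Topology and Access Rules

We use the network of [1]. The delay-oriented ($\mathrm{T_D}$) receiver is at the origin. Its transmitter is at $x_D$, with $|x_D|=d_D$, and uses power $P_1$. The AoI-oriented ($\mathrm{T_{AoI}}$) transmitters use power $P_2$ and form a Poisson Point Process (PPP) of density $\lambda_A$ on $\mathbb R^2$. Each has a receiver at distance $d_A$ in an independent uniform direction. All locations are drawn once, and we call them the *deployment*.

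The path gain at distance $d$ is $d^{-\alpha}$, with $\alpha>2$. Rayleigh fading is independent across links and slots, and the noise power is $\sigma^2>0$. A packet is decoded if its signal-to-interference-plus-noise ratio exceeds $\beta$.

As in the Markov chain of [1], one $\mathrm{T_D}$ packet arrives at the end of each slot with probability $\lambda$. The head packet is sent in every slot until it is decoded. Without interference, it is decoded with probability $\mu=\exp(-\beta\sigma^2d_D^\alpha/P_1)$, and we assume $0<\lambda<\mu$.

Fix a cap $\bar q\in(0,1)$. A *rule* is a sequence $q_0,q_1,\ldots$ in $[0,\bar q]$ with $q_0>0$. In a slot with backlog $k$, each $\mathrm{T_{AoI}}$ node independently sends a fresh update with probability $q_k$. A *back-off rule* is a rule with $q_1\ge q_2\ge\cdots$ and $q_k\to0$. The threshold rule is an example. We write

$$
\delta=\frac2\alpha,\quad \theta=1-\delta,\quad \gamma=\mu-\lambda,\quad \xi=\ln\frac\mu\lambda,\quad \Lambda(v)=\sum_{1\le k\le v}q_k. \tag{1}
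$$

### B. The Average AoI and the Average Delay

We measure the AoI at a tagged pair whose receiver $y$ is uniform in the disc of radius $R>d_D$ about the origin. Its transmitter is at $z$. By Slivnyak's theorem [12], the other transmitters form a PPP $\Phi$ independent of $(y,z)$.

The AoI equals one after a successful slot and otherwise grows by one. Let $\Delta$ and $Q$ be the steady-state AoI and backlog at the start of a slot. We write $\widehat{\Pr}$ and $\widehat{\mathbb E}$ when conditioning on the deployment, and put $\widehat\Delta=\widehat{\mathbb E}\Delta$.

The average AoI is $\overline\Delta=\mathbb E\widehat\Delta$. The average delay is $\overline D=\mathbb EQ/\lambda$ by Little's law, computed without the tagged pair. Both are set to infinity if, with positive probability, the queue is not positive recurrent.

The symbols $c$ and $C$ denote positive constants that may change from line to line and never depend on the deployment. In Sections IV and V they do not depend on $\lambda_A$, and they depend on the rule only where stated.

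## IV. Analysis of the Channel Access in a Fixed Deployment

Let $\kappa=\beta d_D^\alpha P_2/P_1$ and $\nu=\exp(-\beta\sigma^2d_A^\alpha/P_2)$, and define

$$
g(x)=\frac1{1+|x|^\alpha/\kappa},\quad f(x)=\frac1{1+\frac{|x-y|^\alpha}{\beta d_A^\alpha}},\quad u=\frac1{1+\frac{\beta d_A^\alpha P_1}{P_2|y-x_D|^\alpha}}. \tag{2}
$$

Under Rayleigh fading, an active node at $x$ multiplies the decoding probability at the origin by $1-g(x)$ and that at $y$ by $1-f(x)$. The $\mathrm{T_D}$ transmitter multiplies the latter by $u$.

### Case 1: Empty Queue ($Q=0$)

The tagged receiver is updated with probability

$$
s_0=q_0\nu\prod_{x\in\Phi}(1-q_0f(x)). \tag{3}
$$

### Case 2: Nonempty Queue ($Q=k\ge1$)

The service probability and the update probability are

$$
\mu_k=\mu\prod_{x\in X}(1-q_kg(x)),\qquad s_k=q_k\nu u\prod_{x\in\Phi}(1-q_kf(x)). \tag{4}
$$

Here $X=\Phi\cup\{z\}$ when we study the AoI, and $X=\Phi$ when we study the delay. A service and an update in the same slot are dependent events.

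We measure the crowding of the $\mathrm{T_D}$ receiver by $S=\sum_{x\in\Phi}g(x)$, and put $Z=1+S$. With $\ell_k=-\ln(1-q_k)\le Cq_k$, both choices of $X$ give

$$
\mu e^{-\ell_kZ}\le\mu_k\le\mu e^{-q_kS},\qquad \mu-\mu_k\le q_kZ. \tag{5}
$$

Since $|y|\le R$, we have $f\le Cg$. Hence

$$
q_0e^{-CZ}\le s_0\le q_0,\qquad q_ku\,e^{-CZ}\le s_k\le q_ku\quad(k\ge1). \tag{6}
$$

The variable $u$ is independent of $\Phi$, and $x_D$ lies inside the disc. For $v\ge1$ this gives

$$
\Pr(u\le1/v)\asymp v^{-\delta},\qquad \mathbb E\min(v,1/u)\asymp v^\theta, \tag{7}
$$

where $\asymp$ means equality up to constant factors. The second relation follows by integrating the first.

**Lemma 1.** *(a) For $b\ge1$, $\ln\mathbb Ee^{bS}\le C\lambda_Ae^bb^{-\delta}$.*

*(b) For all $v$ above a threshold that may depend on $\lambda_A$,*

$$
\big|\ln\Pr(S\ge v)+v(\ln v+\delta\ln\ln v-\ln\lambda_A)\big|\le Cv.
$$

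*Proof:* See Appendix A.

## V. The Distribution of the Queue Size and the AoI

Given the deployment, the backlog is a birth–death chain. It moves from $0$ to $1$ with probability $\lambda$. From $k\ge1$, it moves up with probability $\lambda(1-\mu_k)$ and down with probability $(1-\lambda)\mu_k$.

Let $\psi(p)=\frac{\lambda(1-p)}{(1-\lambda)p}$ and $\rho=\psi(\mu)\in(0,1)$. Detailed balance gives the stationary law $\pi_n=w_n/W$, where

$$
w_0=1,\qquad w_n=\frac1{1-\mu_n}\prod_{k=1}^n\psi(\mu_k),\qquad W=\sum_{n\ge0}w_n. \tag{8}
$$

Thus $W$ is the mean time between empty slots. From (5),

$$
\rho e^{q_kS}\le\psi(\mu_k)\le\rho e^{Cq_kZ},\qquad \rho^ne^{S\Lambda(n)}\le w_n\le C\rho^ne^{CZ\Lambda(n)}. \tag{9}
$$

In particular, every rule with $\Lambda(n)=o(n)$ is stable in almost every deployment.

By the standard occupation formula for birth–death chains [13], a passage from $j$ to $j-1$ spends on average

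$$
G_{j,k}=\frac{w_k}{(1-\lambda)\mu_jw_j}=\frac1{\lambda(1-\mu_k)}\prod_{i=j}^k\psi(\mu_i) \tag{10}
$$

slots in state $k\ge j$. Its mean duration is $\tau_j=\sum_{k\ge j}G_{j,k}$, and we put $\tau_*=\sup_j\tau_j$.

Let $T\ge1$ be the first slot with a tagged update, and let $m_k$ be its mean given the deployment and initial backlog $k$. Each of the events $\Delta>t$ and $T>t$ says that $\lfloor t\rfloor$ consecutive slots contain no update. So $\Delta$ and $T$ have the same law in steady state, and $\widehat\Delta=\sum_k\pi_km_k$.

**Lemma 2.** *Consider a deployment with $W<\infty$.*

*(a) $\widehat{\Pr}(\Delta>t)\ge1-t(q_0/W+u)$, and $\widehat\Delta\ge\frac14\min(W/q_0,1/u)$.*

*(b) With $C$ depending on $q_0$,*

$$
m_k\le k\tau_*+W/s_0\qquad\text{and}\qquad m_k\le(k+e^{CZ}/u)/\gamma.
$$

*For a back-off rule, it follows that $m_k\le(1+k)e^{CZ}\min(W,1/u)$.*

*Proof:* See Appendix B.

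To estimate $W$ for a back-off rule, let $\varphi(x)=\max\{0,\ln\psi(\mu e^{-x})\}$, which is positive exactly when $x>\xi$. Define

$$
F(v)=\sum_{k\ge1}\varphi(vq_k),\qquad a=\limsup_{v\to\infty}\frac{F(v)}{v\ln v}\in[0,\infty]. \tag{11}
$$

We call $a$ the *index* of the rule.

**Lemma 3.** *For a back-off rule, let $N$ be the number of $k\ge1$ with $q_kZ>\gamma/2$, and let $\rho_1=\psi(\lambda+\gamma/2)<1$.*

*(a) We have $\widehat{\Pr}(Q\ge N+j)\le C\rho_1^j$ for $j\ge0$, $\widehat{\mathbb E}Q\le N+C$, and*

$$
e^{F(S)}\le W\le(N+C)\max_{n\le N}w_n.
$$

*(b) If $\sum_kq_k^2<\infty$, then $N\le CZ^2$ and $\ln W\le F(Z)+CZ$, with $C$ depending on an upper bound for this sum. If $a<\infty$, then $q_k=O(\ln k/k)$, so the sum is finite.*

*(c) For $v\ge1$, $F(v)\ge v\Lambda(v)-Cv$. If $kq_k\le B$ for all $k$, then also $F(v)\le v\Lambda(v)+Cv$, with $C$ depending on $B$. Consequently, if $kq_k$ has a limit in $[0,\infty]$, then $F(v)/(v\ln v)$ converges to that limit.*

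*Proof:* See Appendix C.

## VI. The Required Back-Off Rate and the Optimal Rule

The lemmas suggest where the transition lies. A crowd of $n$ nodes at the $\mathrm{T_D}$ receiver has probability about $e^{-n\ln n}$ and makes $W$ about $e^{n\Lambda(n)}$. A fraction $W^{-\delta}$ of the receiver locations must then wait about $W$ slots for an update. Such crowds contribute about $e^{n(\theta\Lambda(n)-\ln n)}$ to the average AoI. The following theorem makes this precise.

**Theorem 1.** *Let $\omega=\limsup_{n\to\infty}[\theta\Lambda(n)-\ln n-\delta\ln\ln n]\in[-\infty,\infty]$.*

*(a) There is a constant $C_1$, independent of the rule and of $\lambda_A$, such that $\overline\Delta=\infty$ whenever $\omega+\ln\lambda_A>C_1$. In particular, every rule with finite average AoI satisfies*

$$
\sum_{k=1}^nq_k\le\frac{\alpha\ln n+2\ln\ln n}{\alpha-2}+O(1). \tag{12}
$$

*(b) For back-off rules with $kq_k\le B$, there is a constant $C_2$ such that $\overline\Delta<\infty$ whenever $\omega+\ln\lambda_A<-C_2$. It is independent of $\lambda_A$ and depends on the rule only through $q_0$ and $B$.*

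*Proof:* See Appendix D.

**Remark 1.** A back-off rule with $q_k=a/k$ for large $k$ has $\omega=-\infty$ if $a\le\alpha/(\alpha-2)$, and $\omega=\infty$ otherwise. Its average AoI is therefore finite exactly when $a\le\alpha/(\alpha-2)$.

A back-off rule with $q_k=\frac{\alpha+2/\ln k}{(\alpha-2)k}$ for large $k$ has finite $\omega$. Its average AoI is finite at small densities and infinite at large ones. Replacing $q_k$ by $\min(q_k,\varepsilon)$ for $k\ge1$ lowers $\omega$ by an arbitrarily large finite amount without increasing $B$. So at every density, some rule with finite average AoI attains (12) with equality.

The index also determines the AoI violation probability. We use $1/0=\infty$ and $1/\infty=0$.

**Theorem 2.** *Consider a back-off rule of index $a$ with $q_k=O(k^{-\varepsilon})$ for some $\varepsilon>0$, which is automatic if $a<\infty$. Then*

$$
\liminf_{t\to\infty}\frac{-\ln\Pr(\Delta>t)}{\ln t}=\frac2\alpha+\frac1a. \tag{13}
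$$

*If $kq_k\to a$, the lower limit is a limit.*

*Proof:* See Appendix E.

The delay requires much less.

**Proposition 1.** *Consider a back-off rule with $q_k\ln k/\ln\ln k\to b\in[0,\infty]$. Then $\overline D<\infty$ if $b<\ln(\mu/\lambda)$, and $\overline D=\infty$ if $b>\ln(\mu/\lambda)$.*

*Proof:* See Appendix F.

Under the threshold rule, $\Lambda(n)$ grows linearly up to $n=M$, far faster than the right side of (12). The next theorem gives the cost.

**Theorem 3.** *Fix $p_1,p_2\in(0,\bar q]$. As $M\to\infty$, the threshold rule has $\overline D=O(M)$ and*

$$
\ln\overline\Delta\asymp M^{-2/\alpha}(1-p_2)^{-(1-2/\alpha)M}. \tag{14}
$$

*Proof:* See Appendix G.

Finally, we extend the optimization in [1] from threshold rules to all rules, for any fixed powers:

$$
\min_q\ \overline\Delta\qquad\text{subject to}\qquad\overline D\le D_{\max}. \tag{15}
$$

The smallest possible delay is $D_0=(1-\lambda)/(\mu-\lambda)$. It is attained by the *silent* rules, which have $q_k=0$ for all $k\ge1$.

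**Theorem 4.** *(a) If $0<\sum_{k\ge1}q_k<\infty$, then another rule has strictly smaller average AoI and strictly smaller average delay.*

*(b) If $D_0<D_{\max}\le\infty$, then (15) has a solution. Every solution satisfies (12) and $\sum_kq_k=\infty$.*

*Proof:* See Appendix H.

The improving rule in (a) need not be nonincreasing. It adds rare transmissions at a high backlog level $n$. These reduce the AoI in proportion to $n^2\rho^n$, while they increase the delay only in proportion to $n\rho^n$.

## VII. Results and Discussion

Table I applies the theorems to back-off rules with $\alpha=3$, the value used in [1].

**Table I. Back-off rules for $\alpha=3$.**

| $q_k$ for large $k$ | AoI tail exponent | Average AoI | Average delay |
|---|---|---|---|
| $0$ (threshold $M$) | $\infty$ | doubly exponential in $M$ | $O(M)$ |
| $1/(k\ln k)$ | $\infty$ | finite | finite |
| $1/k$ | $5/3$ | finite | finite |
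| $3/k$ | $1$ | finite | finite |
| $3/k+2/(k\ln k)$ | $1$ | finite for small $\lambda_A$, infinite for large $\lambda_A$ | finite |
| $4/k$ | $11/12$ | infinite | finite |
| $1/\sqrt k$ | $2/3$ | infinite | finite |

The last two rows show that the $\mathrm{T_{AoI}}$ nodes must back off faster for their own sake than for the sake of the queue. A finite delay only needs the backlog to stay moderate. Fresh updates near the $\mathrm{T_D}$ transmitter need the queue to empty.

Theorems 1–3 concern averages over deployments and are driven by rare crowded ones. For the parameters of [1] with $P_2=0.01$ mW, the mean number of nodes with $g\ge1/2$ is $\pi\lambda_A\kappa^\delta\approx0.014$. We make no claim about the size of these effects, or of the gain in Theorem 4, at the small thresholds evaluated there.

Theorems 1–3 also use the fact that the model lets receivers lie arbitrarily close to $x_D$. With an exclusion zone, $u$ is bounded below, and Lemma 2(b) gives a finite average AoI whenever the mean backlog is finite. The proof of Theorem 4(a) does not use (7) and applies in that setting too.

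## VIII. Conclusion and Future Work

In this paper, we determined how fast backlog-aware access must back off in a static Poisson network with power-law path loss. The boundary for finite average AoI is harmonic, with constant $\alpha/(\alpha-2)$. Large thresholds are doubly exponentially costly, and no threshold rule is optimal under a delay constraint above the minimum delay. The partial sums of an optimal rule diverge at most logarithmically, and their exact growth rate remains open. Rules that also use the past of the queue are another direction for future work.

## Appendix

### A. Proof of Lemma 1

(a) The generating functional of the PPP [12] gives $\ln\mathbb Ee^{bS}=\lambda_A\int(e^{bg}-1)\,dx$. Where $|x|^\alpha\le\kappa$, we have $g\le1-|x|^\alpha/(2\kappa)$, so this region contributes at most $Ce^bb^{-\delta}$ to the integral. Elsewhere $g\le1/2$, so $e^{bg}-1\le be^{b/2}g$. Since $g$ is integrable, this region also contributes at most $Ce^bb^{-\delta}$.

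(b) Put $b=\ln v+\delta\ln\ln v-\ln\lambda_A$. For large $v$, Chernoff's bound and (a) give $\ln\Pr(S\ge v)\le-bv+Cv$.

For the lower bound, consider the disc $|x|^\alpha\le\kappa/\ln v$, on which $g\ge(1+1/\ln v)^{-1}$. It contains on average $\bar n=\pi\lambda_A(\kappa/\ln v)^\delta$ points. If it contains $n=\lceil v+v/\ln v\rceil$ points, then $S\ge v$. For large $v$, this has probability at least $e^{-\bar n}(\bar n/n)^n\ge e^{-bv-Cv}$. ∎

### B. Proof of Lemma 2

(a) By (6), a stationary slot contains an update with probability at most $p=q_0/W+u$. The union bound gives the first claim. The second follows from

$$
\widehat\Delta\ge\sum_{t\ge0}(1-tp)^+\ge\frac1{2p}.
$$

(b) In an empty slot, the next backlog depends only on the arrival. Given the queue path, the updates in empty slots are therefore independent trials with success probability $s_0$. The queue empties in mean time at most $k\tau_*$, and its mean return time to zero is $W$. By Wald's identity, the first update in an empty slot takes on average at most

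$$
k\tau_*+1+(1/s_0-1)W\le k\tau_*+W/s_0
$$

slots. This proves the first bound.

For the second, the mean increment of the backlog in state $j\ge1$ is $\lambda-\mu_j\le-\gamma+q_jZ$. In state $0$ it is $\lambda\le-\gamma+1$. By (6), it is at most $-\gamma+Hs_j$ in every state $j$, where $H=e^{CZ}/u$.

Sum this inequality over the first $\min(T,n)$ slots. The expected sum of the update probabilities over these slots is $\widehat{\Pr}(T\le n)\le1$. Since the backlog is nonnegative,

$$
-k\le-\gamma\,\widehat{\mathbb E}\min(T,n)+H.
$$

Letting $n\to\infty$ proves the second bound.

For a back-off rule, $\mu_j$ is nondecreasing in $j$. The last expression in (10) decreases in each of $\mu_j,\ldots,\mu_k$, so $G_{j,k}\le G_{1,k-j+1}$. Hence $\tau_*=\tau_1=(W-1)/\lambda$. The two bounds and (6) now give the last claim. ∎

### C. Proof of Lemma 3

(a) For $k>N$, (5) gives $\mu_k\ge\lambda+\gamma/2$. So $w_{N+j}\le C\rho_1^jw_N$, which yields the three upper bounds. Let $n$ be the number of $k\ge1$ with $Sq_k>\xi$. These indices are $1,\ldots,n$, and (5) and (8) give $W\ge w_n\ge e^{F(S)}$.

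(b) We have

$$
\ln\psi(\mu e^{-x})=x+\ln\rho+\ln\frac{1-\mu e^{-x}}{1-\mu}.
$$

Thus $\varphi$ is nondecreasing and Lipschitz on $[0,\infty)$, and $x+\ln\rho\le\varphi(x)\le x+C$.

The definition of $N$ gives $N\gamma^2/(4Z^2)\le\sum_kq_k^2$. Since $\ell_k-q_k\le Cq_k^2$,

$$
\ln w_n\le C+\sum_{k\ge1}\varphi(Z\ell_k)\le F(Z)+CZ.
$$

The bound on $W$ follows from (a).

Now suppose $a<\infty$. For large $k$ with $q_k>0$, put $v=2\xi/q_k$. Then $k\varphi(2\xi)\le F(v)\le Cv\ln v$, so $v\ge ck/\ln k$, with constants depending on the rule.

(c) For the lower bound, keep the terms with $k\le v$ and use $\varphi(x)\ge x+\ln\rho$. For the upper bound, put $B'=\max(1,B/\xi)$. The terms with $k>B'v$ vanish, so $F(v)\le v\Lambda(B'v)+CB'v$. Moreover, $\Lambda(B'v)-\Lambda(v)\le BB'$. The last claim follows because $\Lambda(v)/\ln v\to\lim_kkq_k$. ∎

### D. Proof of Theorem 1

(a) We may assume that the queue is almost surely stable. On $\{S\ge n\}$, (9) gives $W\ge\max(1,\rho^ne^{n\Lambda(n)})$. This event is independent of $u$. Lemma 2(a) and (7) therefore give

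$$
\overline\Delta\ge c\,\Pr(S\ge n)\,\rho^{\theta n}e^{\theta n\Lambda(n)}\qquad(n\ge1), \tag{16}
$$

with $c$ independent of the rule. By Lemma 1(b), for large $n$ the right side is at least

$$
c\exp\big(n[\theta\Lambda(n)-\ln n-\delta\ln\ln n+\ln\lambda_A-C_1]\big).
$$

This is unbounded if $\omega+\ln\lambda_A>C_1$.

(b) Lemmas 2(b) and 3 give

$$
\widehat\Delta\le(N+C)e^{CZ}\min(W,1/u)\le e^{CZ}\min(e^{Z\Lambda(Z)},1/u).
$$

Average over $u$ using (7). On $\{n\le S<n+1\}$, we have $Z\Lambda(Z)\le n\Lambda(n)+C(n+1)$. Hence

$$
\overline\Delta\le\sum_{n\ge0}\Pr(S\ge n)\,e^{\theta n\Lambda(n)+C(n+1)}.
$$

Here $C$ is independent of $\lambda_A$ and depends on the rule only through $q_0$ and $B$. By Lemma 1(b) and the root test, the series converges if $\omega+\ln\lambda_A<-C_2$. ∎

### E. Proof of Theorem 2

Constants here may depend on the rule and on $\lambda_A$.

*Lower bound on the tail.* There is nothing to prove if $a=0$. Lemmas 2(a) and 3(a), together with (7), give

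$$
\Pr(\Delta>t)\ge\tfrac12\Pr\big(F(S)\ge\ln(4t)\big)\Pr\big(u\le\tfrac1{4t}\big)\ge ct^{-\delta}\Pr\big(F(S)\ge\ln(4t)\big).
$$

Fix $0<a'<a$, and define $v$ by $a'v\ln v=\ln(4t)$. Whenever $F(v)\ge a'v\ln v$, the last probability is at least $\Pr(S\ge v)=t^{-1/a'+o(1)}$. This happens along a sequence $t\to\infty$. By Lemma 3(c), it happens for all large $t$ if $kq_k\to a$. Now let $a'\uparrow a$.

*Upper bound on the tail.* Fix $0<\eta<1/4$, and let $C_0$ be the constant in the last bound of Lemma 2(b). Call a deployment *good* if

$$
N\le t^\eta/2,\qquad e^{C_0Z}\le t^\eta,\qquad \min(W,1/u)\le t^{1-4\eta}. \tag{17}
$$

In a good deployment, $m_k\le2t^{1-2\eta}$ for all $k\le t^\eta$. By Markov's inequality, a block of $\lceil4t^{1-2\eta}\rceil$ slots that starts in such a state contains an update with probability at least $1/2$.

By Lemma 3(a), the stationary backlog exceeds $t^\eta$ during the first $\lfloor t\rfloor$ slots with probability at most $Ct\rho_1^{t^\eta/2}$. Applying the Markov property at the start of each block gives

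$$
\widehat{\Pr}(\Delta>t)\le Ct\rho_1^{t^\eta/2}+2^{-\lfloor t^{2\eta}/5\rfloor}.
$$

This decays faster than any power of $t$. So does the probability that one of the first two conditions in (17) fails, because $N\le CZ^{1/\varepsilon}$ and all exponential moments of $Z$ are finite.

By (7), the third condition fails with probability at most $Ct^{-(1-4\eta)\delta}$, which suffices when $a=\infty$. If $a<a'<\infty$, Lemma 3(b) gives $\ln W\le C+a'S\ln(1+S)$. By Lemma 1(b) and the independence of $S$ and $u$, the third condition then fails with probability at most

$$
t^{-(1-4\eta)(\delta+1/a')+o(1)}.
$$

Let $\eta\downarrow0$ and, if $a$ is finite, $a'\downarrow a$. ∎

### F. Proof of Proposition 1

By Lemma 1(b), for each fixed $h>0$,

$$
\Pr\big(S\ge(h+o(1))\ln n/\ln\ln n\big)=n^{-h+o(1)}.
$$

Suppose $b<b'<x<\xi$. For large $n$, $\ell_n\le b'\ln\ln n/\ln n$. If $\ell_nZ\le x$, then $\psi(\mu_k)\le\psi(\mu e^{-x})<1$ for all $k\ge n$. Therefore

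$$
\Pr(Q\ge2n)\le C\psi(\mu e^{-x})^n+n^{-x/b'+o(1)},
$$

which is summable.

Suppose instead that $\xi<b'<b$. If $q_{2n}S\ge\xi$, then $\mu_k\le\lambda$ for $1\le k\le2n$. So $w_0\le w_1\le\dots\le w_{2n}$, and $\widehat{\Pr}(Q\ge n)\ge1/2$. Hence $\Pr(Q\ge n)\ge n^{-\xi/b'+o(1)}$, which is not summable. ∎

### G. Proof of Theorem 3

Constants here may depend on $p_1$, $p_2$ and $\lambda_A$, but not on $M$. Since $N\le M$, Lemma 3(a) gives $\overline D=O(M)$.

By (4) and (8), $W\ge w_M\ge\rho^M\prod_{x\in\Phi}(1-p_2g(x))^{-M}$, and also $W\ge1$. Lemma 2(a), (7) and the generating functional give

$$
\overline\Delta\ge c\rho^{\theta M}\exp\Big(\lambda_A\int\big[(1-p_2g(x))^{-\theta M}-1\big]dx\Big).
$$

The integrand is nonnegative. On the disc $|x|^\alpha\le\kappa/M$, we have $1-g\le1/M$, so

$$
(1-p_2g)^{-\theta M}\ge(1-p_2)^{-\theta M}e^{-\theta p_2/(1-p_2)}.
$$

This disc has area $\pi(\kappa/M)^\delta$, which proves the lower bound in (14).

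Put $\ell=-\ln(1-p_2)$. By (5), $\psi(\mu_k)\le Ce^{\ell Z}$, so Lemma 3(a) gives $W\le e^{CM+\ell MS}$. Lemma 2(b) and (7) then give

$$
\overline\Delta\le e^{CM}\,\mathbb Ee^{(\theta\ell M+C)S}.
$$

By Lemma 1(a), $\ln\overline\Delta\le CM+CM^{-\delta}e^{\theta\ell M}$, which proves the upper bound. ∎

### H. Proof of Theorem 4

Let $q$ be summable. Steps 1–3 use only rules with the same $q_0$ whose sum exceeds that of $q$ by at most one. Constants may depend on $q$ and $\lambda_A$, and are uniform over this class. By (9), (10) and Lemma 2(b),

$$
\begin{gathered}
\rho^ke^{-CZ}\le\pi_k\le\rho^ke^{CZ},\qquad G_{j,k}\le\rho^{k-j}e^{CZ},\\
\tau_*\le e^{CZ},\qquad m_k\le(1+k)e^{CZ}.
\end{gathered} \tag{18}
$$

Every factor $e^{CZ}$ has finite mean by Lemma 1(a).

**Step 1: changing one access probability.** Take two rules in the class that differ only at a level $n\ge1$, by an amount $\varepsilon$. Primes refer to the second rule.

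Let $\chi=\sum_{x\in X}g(x)/(1-q_ng(x))$, so that $S\le\chi\le CZ$. By (8), the derivative $\chi_k=\partial\ln w_k/\partial q_n$ equals $0$ for $k<n$, equals $\chi$ for $k=n$, and equals $\chi/(1-\mu_n)$ for $k>n$.

For a fixed sequence with $0\le h_k\le(1+k)e^{CZ}$, the derivative of $\sum_k\pi_kh_k$ with respect to $q_n$ is $\operatorname{Cov}_\pi(h_Q,\chi_Q)$. Bounding it with (18) and integrating gives

$$
\Big|\sum_k(\pi_k'-\pi_k)h_k\Big|\le\varepsilon n\rho^ne^{CZ}. \tag{19}
$$

For $h_k=k$, the covariance equals $\sum_{k<l}\pi_k\pi_l(l-k)(\chi_l-\chi_k)$, which is at least $\pi_0\pi_nS$. Thus $\overline D$ increases in $q_n$, and

$$
c\varepsilon\rho^n\le|\overline D'-\overline D|\le C\varepsilon n\rho^n. \tag{20}
$$

For the AoI, let $K(k,l)$ be the probability that the backlog moves from $k$ to $l$ with no tagged update. Then $m=\mathbf1+Km$. Since $K$ and $K'$ differ only in row $n$,

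$$
m=\mathbf1-r\,\mathbf e_n+K'm,\qquad r=\sum_l(K'-K)(n,l)\,m_l,
$$

where $\mathbf e_n$ is the unit vector at $n$. Iterate this identity $L$ times and multiply by $\pi'$. We have $(\pi'K'^{\,i})_k=\widehat{\Pr}{}'(\Delta>i,Q=k)$. The remainder is therefore $\widehat{\mathbb E}'[m_Q;\Delta>L]$, which tends to zero by dominated convergence. We obtain

$$
\widehat\Delta'-\widehat\Delta=\sum_k(\pi_k'-\pi_k)m_k+r\,\pi_n'\Gamma_n',\qquad \Gamma_n'=\widehat{\mathbb E}'[\Delta\mid Q=n]. \tag{21}
$$

The stationary queue is reversible. Looking backward in time and counting only updates in empty slots, the argument of Appendix B gives $\Gamma_n'\le(1+n)e^{CZ}$.

The entries of row $n$ of $K$ are fixed linear combinations of $1$, $\mu_n$, $s_n$ and the probability that both links succeed. That probability is

$$
q_n\mu\nu u\,(1-g(z))\prod_{x\in\Phi}\big(1-q_n[g(x)+f(x)-g(x)f(x)]\big).
$$

Each of these quantities is Lipschitz in $q_n$ with constant $CZ$, so

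$$
\sum_l|(K'-K)(n,l)|\le C\varepsilon Z. \tag{22}
$$

Combining (18), (19), (21) and (22) yields

$$
|\overline\Delta'-\overline\Delta|\le C\varepsilon n^2\rho^n\le C\varepsilon. \tag{23}
$$

**Step 2: raising a high level.** Start from $q$, take $n$ large, and put $q_n'=q_n+\varepsilon$ with $\varepsilon=1/n$. Let $\eta_n=1/n+\sum_{k\ge n/2}q_k$, which tends to zero. Row $n$ of $K$ sums to $1-s_n$, so

$$
r=\sum_{l=n\pm1}(K'-K)(n,l)(m_l-m_n)-(s_n'-s_n)m_n.
$$

For $k\in\{n,n+1\}$, a passage from $k$ to $k-1$ has mean duration at most $\tau_*$. It contains an update with probability at most $\eta_n\tau_*$. The strong Markov property gives

$$
|m_k-m_{k-1}|\le\tau_*+\eta_n\tau_*m_{k-1}\le n\eta_ne^{CZ}.
$$

Differentiating (4) gives $s_n'-s_n\ge\varepsilon(ue^{-CZ}-C\eta_nZ)$. With (22), these bounds imply

$$
r\le-\varepsilon ue^{-CZ}m_n+\varepsilon n\eta_ne^{CZ}.
$$

Substituting in (21), and using (18), (19) and the upper bound on $\Gamma_n'$, we get

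$$
\widehat\Delta'-\widehat\Delta\le\varepsilon\rho^n\big(-ue^{-CZ}m_n\Gamma_n'+n^2\eta_ne^{CZ}\big). \tag{24}
$$

It remains to bound $m_n$ and $\Gamma_n'$ from below. Starting from $n$, the backlog stays at least $n/2$ for $\lfloor n/2\rfloor$ steps in either time direction. Under either rule, its mean number of visits to $k$ before emptying is at most $\sum_{j\le k}G_{j,k}\le e^{CZ}$.

Given the queue path, the probability of an update in a slot depends only on the transition made in that slot. Each of the three transitions from $k\ge1$ has probability at least $e^{-CZ}$. The conditional update probability at level $k$ is therefore at most $q_k'e^{CZ}$ under either rule.

It follows that an update occurs within $\lfloor n/2\rfloor$ slots, forward or backward, with probability at most $\eta_ne^{CZ}$. Choose $S_0$ with $\Pr(S\le S_0)>0$. On this event, $m_n\ge n/4$ and $\Gamma_n'\ge n/4$ for all large $n$. Since $\mathbb Eu>0$, averaging (24) gives

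$$
\overline\Delta'-\overline\Delta\le-c\varepsilon n^2\rho^n\qquad\text{for all large }n. \tag{25}
$$

**Step 3: proof of (a).** Fix $j\ge1$ with $q_j>0$. By (20), Step 2 raises the delay by at most $C\varepsilon n\rho^n$. Now also lower $q_j$ by $C'\varepsilon n\rho^n$, which is possible for large $n$.

If $C'$ is a sufficiently large constant, independent of $n$, then (20) at level $j$ shows that the final delay is strictly below the original one. By (23) and (25), the total change in average AoI is at most

$$
\varepsilon\rho^n(CC'n-cn^2),
$$

which is negative for large $n$.

**Step 4: proof of (b).** A silent rule is feasible and has finite average AoI by (18). So there is a minimizing sequence along which $\overline\Delta$ is bounded. By (16) and Lemma 1(b), $\Lambda(n)\le C\ln(n+1)$ uniformly along this sequence. By Lemma 2(a) and (7), $\overline\Delta\ge cq_0^{-\theta}$, so $q_0$ is bounded away from zero. A subsequence therefore converges coordinatewise to a rule.

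Fix a deployment. Along this subsequence, all one-slot probabilities converge, and (9) gives a summable majorant for the weights $w_n$. Hence the stationary laws converge in total variation, and $\widehat{\Pr}(\Delta>t)$ and $\widehat{\Pr}(Q>t)$ converge for every $t$. By Fatou's lemma, the limit rule is feasible and optimal.

Every solution has finite average AoI, so it satisfies (12). By (a), a summable solution would have to be silent. A silent rule has delay $D_0<D_{\max}$, so for large $n$ the change in Step 2 keeps it feasible and lowers its average AoI. Thus no solution is summable. ∎
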